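# A Sharp Degree Bound for Superlinear Path Following in Wide Neighborhoods for Optimization Problems with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far superlinearly convergent smoothing methods for linear complementarity constraints can be extended to solutions with $\ell$ biactive pairs. The methods considered move along polynomial or rational arcs on which the KKT conditions of the smoothed problem hold to within $O(\sqrt\mu)$, where $\mu$ is the smoothing parameter. First, for every $\ell\ge2$ we construct a problem with a strongly convex quadratic objective on which such methods converge at most linearly if the degree of the arcs is less than $(3^\ell-1)/2$. Next, assuming a Lipschitz Hessian, MPEC-LICQ and quadratic growth, we prove that there always exist arcs of this degree that give superlinear convergence in a wide neighborhood. Here "wide" means that a fixed, arbitrarily small relative error is allowed in the derivatives of the smoothing function. Without this allowance, twice the degree suffices. We also give a lower bound for methods that need not stay in the neighborhood between iterates, but must accept a prescribed $\mu$ and compute their search curve with boundedly many arithmetic operations and square roots.

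**Key words:** complementarity constraints, curve search, degeneracy, lower bound, sequential systems of linear equations, superlinear convergence

## 1. Introduction

Complementarity constraints describe equilibria inside optimization models, and smoothing is one of the standard ways to handle them [7, 10, 12]. We consider the problem

$$\begin{array}{ll}\min & f(x,y)\\ \text{s.t.} & Ax\le b,\\ & w=Nx+My+q,\\ & 0\le w\perp y\ge0,\end{array}\tag{1.1}$$

where $x\in\mathbb R^n$, $y,w\in\mathbb R^m$ and $A\in\mathbb R^{p\times n}$. A smoothing method replaces the last condition by $y_i,w_i>0$, $y_iw_i=\mu$, and lets $\mu$ tend to zero.

Fukushima, Luo and Pang [10] gave a globally convergent SQP method of this kind. Li and Jian [12] obtained superlinear convergence with a sequential systems of linear equations (SSLE) algorithm. It decreases $\mu$ superlinearly, solves three linear systems with one matrix per iteration, and searches along a parabola. Their analysis assumes that the limit $z^*$ has no *biactive* pair, that is, no index with $y_i^*=w_i^*=0$. It is natural to ask whether a few more linear systems and a search curve of somewhat higher degree would remove this assumption.

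For the linear complementarity problem alone, this remedy works. Monteiro and Wright [14] showed that first-order interior-point methods cannot converge superlinearly without a strictly complementary solution. However, for sufficient matrices the central path is analytic in $\sqrt\mu$ [17], and higher-order methods are superlinearly convergent [18]. For monotone problems two derivatives are enough, however many pairs are biactive [19]. In semidefinite optimization the path becomes analytic after a substitution $\mu=t^\nu$, with an exponential upper bound on $\nu$ [3]; see [13] for the connection with superlinear methods.

Less is known for (1.1). Under MPEC-LICQ and a second-order condition, Ralph and Wright [16] proved that solutions of the smoothed problem lie within $O(\mu^{1/4})$ of $z^*$. Fast local convergence at biactive solutions has been obtained by other approaches, including relaxation and SQP methods without smoothing [6, 9, 15]. We know of no earlier lower bound for higher-order smoothing methods for (1.1).

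In this paper we determine the degree that is needed. We consider search arcs that stay in the set where the smoothed KKT conditions hold to within a constant multiple of $\sqrt\mu$. Put

$$D_\ell=\frac{3^\ell-1}{2}.$$

The results are as follows.

- For each $\ell\ge2$ there is a problem with $\ell$ biactive pairs, $M=N=I$ and a strongly convex quadratic objective, on which such arcs give at most linear convergence if their degree is below $D_\ell$. This holds however the arcs are computed (Theorem 4.2). Two pairs already exclude parabolas and cubics, and ten pairs require degree $29524$.
- Under a Lipschitz Hessian, MPEC-LICQ and quadratic growth, arcs of degree $D_\ell$ giving superlinear convergence exist in the wide neighborhood, for a suitable tolerance constant. Thus $D_\ell$ is the exact worst-case degree. Without the relative error that the wide neighborhood allows, degree $2D_\ell$ suffices (Theorems 5.4 and 5.5).
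- Suppose a method may leave the neighborhood between iterates, but computes a curve of degree below $3^{\lfloor\ell/2\rfloor}$ from a prescribed $\mu_k$ by a finite program of arithmetic operations, sign tests and square roots. If it does not look ahead in the sequence $\{\mu_k\}$, then on the same example some superlinearly decreasing sequence makes every search curve miss its target neighborhood (Corollary 4.5). For $\ell=2$ this covers the iteration of [12] with any line search.

The first lower bound counts the pieces of a trajectory inside a neighborhood by comparing orders of magnitude. This idea comes from work on straight-line steps in linear programming [1, 2]. The exponent $1/3$ for a single pair is not new (cf. [16]). Our example chains such pairs, much as repeated squaring is used in semidefinite examples [20]. For the upper bound we replace the smoothed KKT system, within the tolerance, by a system with at most one cubic equation per biactive pair.

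Section 2 gives the definitions and some known facts. The example is analyzed in Section 3, and the lower bounds are proved in Section 4. Section 5 contains the upper bound, and Section 6 some concluding remarks.

## 2. Preliminaries

Write $z=(x,y,w)$ and $X_0=\{z: w=Nx+My+q\}$, and let $X$ be the feasible set of (1.1). As in [12], fix $\lambda\in(-2,2)$ and set

$$\phi(a,b,\mu)=a+b-r,\qquad r=\sqrt{a^2+b^2+\lambda ab+(2-\lambda)\mu}.\tag{2.1}$$

For $\mu>0$, the equation $\phi=0$ is equivalent to $a,b>0$, $ab=\mu$. Denote the partial derivatives by $\phi_a,\phi_b$, and put

$$\Phi=(\phi(y_i,w_i,\mu))_{i=1}^m,\quad \Gamma_y=\operatorname{diag}(\phi_a(y_i,w_i,\mu)),\quad \Gamma_w=\operatorname{diag}(\phi_b(y_i,w_i,\mu)).$$

The smoothed problem is

$$(\mathrm{NLP}_\mu)\qquad \min\ f(x,y)\quad\text{s.t.}\quad Ax\le b,\quad z\in X_0,\quad \Phi=0.$$

DEFINITION 2.1. For $\mu,\delta>0$ and $L\ge1$, let $\mathcal N(\mu,\delta,L)$ be the set of $z\in X_0$ for which there are multipliers $\xi,v$ and diagonal matrices $\tilde\Gamma_y,\tilde\Gamma_w$ with

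$$L^{-1}\Gamma_y\le\tilde\Gamma_y\le L\Gamma_y,\qquad L^{-1}\Gamma_w\le\tilde\Gamma_w\le L\Gamma_w,$$

such that

$$\left\|\nabla f(x,y)+\begin{pmatrix}N^{\mathrm T}\tilde\Gamma_w\\ M^{\mathrm T}\tilde\Gamma_w+\tilde\Gamma_y\end{pmatrix}v+\begin{pmatrix}A^{\mathrm T}\\0\end{pmatrix}\xi\right\|_\infty\le\delta,\tag{2.2}$$

$$\|\min\{\xi,b-Ax\}\|_\infty\le\delta,\qquad \|\Phi\|_\infty\le\delta.\tag{2.3}$$

For given $K,L\ge1$, write

$$\mathcal N(\mu)=\mathcal N(\mu,K\sqrt\mu,L),\qquad \mathcal T(\bar\mu)=\bigcup_{0<\mu\le\bar\mu}\mathcal N(\mu).$$

The neighborhood is called *wide* if $L>1$.

For $L=1$ this is the ordinary residual test for the KKT system of $(\mathrm{NLP}_\mu)$. The tolerance has the same order as the error that smoothing introduces into $\Phi$, as in noninterior path following [5]. Increasing $K$ or $L$ enlarges the neighborhood.

DEFINITION 2.2. A *curve of degree at most $d$* is a set $\{P(\tau)/Q(\tau):\tau\in\mathbb R,\ Q(\tau)\ne0\}$, where the vector polynomial $P$ and the scalar polynomial $Q$ have degree at most $d$. An *arc* is the part corresponding to an interval on which $Q$ has no zero. A sequence $\{z^k\}$ *follows the path with degree $d$* if there are numbers $\bar\mu_k\to0$ such that $z^k$ and $z^{k+1}$ lie on an arc of degree at most $d$ contained in $\mathcal T(\bar\mu_k)$.

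Throughout, $c$ and $C$ denote positive constants that may change from line to line. We write $g\asymp h$ if $ch\le g\le Ch$.

LEMMA 2.3. *Let $\mu>0$. The following statements, and those obtained by exchanging $a$ and $b$, hold with constants depending only on $\lambda$.*

(i) $(2-\lambda)\mu/(2r^2)\le\phi_a<2$.

(ii) $\|\nabla_{(a,b)}\phi_a\|\le C\phi_a/\sqrt\mu$.

(iii) *If $a/(|b|+\sqrt\mu)$ is sufficiently large, then $\phi_a\le C(b^2+\mu)/a^2$ and $\phi_b\ge(2-\lambda)/4$.*

(iv) $|\phi(a,b,\mu)-\phi(a,b,0)|\le2\sqrt\mu$ *and* $|\min\{a,b\}|\le C|\phi(a,b,0)|$.

*Proof.* Put $g=a+\lambda b/2$ and $h=((1-\lambda^2/4)b^2+(2-\lambda)\mu)^{1/2}$. Then $r^2=g^2+h^2$ and

$$2>\phi_a=1-\frac gr=\frac{h^2}{r(r+g)}\ge\frac{h^2}{2r^2}.$$

This gives (i) and the first bound in (iii). The second bound in (iii) holds because $\phi_b\to1-\lambda/2$ as $a/(|b|+\sqrt\mu)\to\infty$.

The derivatives of $\phi_a$ with respect to $g$ and $h$ are $-h^2/r^3$ and $gh/r^3$, and the gradients of $g$ and $h$ are bounded. Hence $\|\nabla\phi_a\|\le Ch/r^2\le C\phi_a/h$, which proves (ii).

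The first part of (iv) follows from subadditivity of the square root. For the second, let $r_0$ be the value of $r$ at $\mu=0$, so that $r_0\asymp\max\{|a|,|b|\}$. If $a+b\le0$, then $|\phi(a,b,0)|\ge r_0$. If $a+b>0$, then

$$|\phi(a,b,0)|=\frac{(2-\lambda)|ab|}{a+b+r_0}\ge\frac{2-\lambda}{4}\,|\min\{a,b\}|.\qquad\square$$

Besides Sard's theorem, we use the following known results.

PROPOSITION 2.4.

(i) [4, 21] *Sets defined from semialgebraic sets by logical operations and real quantifiers are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t>0$ is, for small $t$, a convergent Laurent series in $t^{1/\nu}$, with finitely many negative powers, for some integer $\nu\ge1$.*

(ii) (Bézout; see [11]) *The number of nonsingular complex solutions of a square polynomial system is at most the product of the degrees of its equations.*

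(iii) (Hartman–Stampacchia; see [8]) *If $\Omega$ is a nonempty compact convex subset of $\mathbb R^k$ and $H:\Omega\to\mathbb R^k$ is continuous, then some $\eta\in\Omega$ satisfies $H(\eta)^{\mathrm T}(\eta'-\eta)\ge0$ for all $\eta'\in\Omega$.*

LEMMA 2.5. *Let $\mathbb F$ be a field of characteristic zero, and let $U,V\in\mathbb F(\tau)$ be quotients of polynomials of degree at most $d$, where $d\ge1$. Then $R(U,V)=0$ for some nonzero $R\in\mathbb F[Z_1,Z_2]$ of degree at most $d$ in each variable.*

*Proof.* If $U$ or $V$ is constant, a linear $R$ will do. Otherwise write $U=P_1/Q_1$ and $V=P_2/Q_2$ in lowest terms, and let $R$ be the resultant in $\tau$ of $Z_1Q_1-P_1$ and $Z_2Q_2-P_2$. It vanishes at $(U,V)$, and the Sylvester determinant gives the degree bounds. For generic $Z_1$ the first polynomial has full degree, and each of its finitely many roots is a root of the second for at most one $Z_2$. Hence $R\ne0$. □

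## 3. Example

Let $n=m$, $M=N=I$ and $q=0$, with no constraints $Ax\le b$. With the convention $y_0=1$, consider

$$(\mathrm P_m)\qquad \min\ \sum_{j=1}^m\left(y_j^2+w_j^2+y_{j-1}w_j\right)\quad\text{s.t.}\quad w=x+y,\quad 0\le w\perp y\ge0.$$

The objective $f(x,y)$ is obtained by substituting $w=x+y$.

PROPOSITION 3.1. *The function $f$ is a strongly convex quadratic. The unique solution of $(\mathrm P_m)$ is $z^*=0$, and $f\ge c\|z\|^2$ on $X$. All $m$ pairs are biactive at $z^*$, and the gradients of the $2m$ functions $y_j,w_j$ are linearly independent. For every $\mu>0$, $(\mathrm{NLP}_\mu)$ has exactly one KKT point.*

*Proof.* The variables $(y,w)$ are linear coordinates on $X_0$. The quadratic part of $f$ is at least $\frac12(\|y\|^2+\|w\|^2)$, and $f\ge\|y\|^2+\|w\|^2$ on $X$.

The feasible set of $(\mathrm{NLP}_\mu)$ is parametrized by $y_j=\sqrt\mu\,e^{s_j}$, $w_j=\sqrt\mu\,e^{-s_j}$. In these variables $f$ is a positive combination of exponentials of linear forms, and it contains the terms $\mu(e^{2s_j}+e^{-2s_j})$. So it is strongly convex in $s$. □

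Define

$$\rho_j=\tfrac12(1-3^{-j}),\qquad\text{so that}\quad \rho_0=0,\quad 3\rho_j=1+\rho_{j-1}.\tag{3.1}$$

The next lemma shows that these exponents govern every approximate KKT point.

LEMMA 3.2. *Let $0<\sqrt\mu\le\delta\le1$, and let $z\in\mathcal N(\mu,\delta,L)$ for $(\mathrm P_m)$. There are constants $c_0,c,C>0$, depending only on $m,\lambda,L$, such that for $j=1,\dots,m$:*

(i) $|w_j|\le C\delta$ *and* $|y_j|\le C\delta^{2\rho_j}$;

(ii) *if $\delta\le c_0\mu^{\rho_m}$, then $y_j\ge c\mu^{\rho_j}$.*

*Proof.* Let $\alpha_j,\beta_j\in(0,2L)$ be the diagonal entries of $\tilde\Gamma_y,\tilde\Gamma_w$, and put $w_{m+1}=0$. The first block of (2.2), and the difference of its two blocks, give

$$|2w_j+y_{j-1}+\beta_jv_j|\le\delta,\tag{3.2}$$

$$|2y_j+w_{j+1}+\alpha_jv_j|\le2\delta.\tag{3.3}$$

By (2.3) and Lemma 2.3(iv), $|\min\{y_j,w_j\}|\le C\delta$. In particular,

$$y_j\ge-C\delta,\qquad w_j\ge-C\delta.\tag{3.4}$$

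(i) We bound $w_j$ by downward induction. Assume $|w_{j+1}|\le C\delta$. By (3.4), only the case in which $w_j/\delta$ exceeds a large constant needs attention. Then $|y_j|\le C\delta$, and $\alpha_j\ge c$ by Lemma 2.3(iii). So (3.3) gives $|v_j|\le C\delta$. Now (3.2) and (3.4) give $2w_j\le-y_{j-1}+C\delta\le C\delta$.

We bound $y_j$ by upward induction, starting from $y_0=\delta^{2\rho_0}$. Since $\delta\le\delta^{2\rho_j}$, we may assume that $y_j/\delta$ exceeds a large constant. Lemma 2.3(iii) gives $\beta_j\ge c$ and $\alpha_j\le C\delta^2/y_j^2$. By (3.2), $|v_j|\le C\delta^{2\rho_{j-1}}$. By (3.3),

$$y_j\le\alpha_j|v_j|\le C\delta^{2+2\rho_{j-1}}/y_j^2 .$$

Thus $y_j^3\le C\delta^{6\rho_j}$.

(ii) Put $Y_j=|y_j|+\delta$. By (i), $r\le CY_j$ at $(y_j,w_j,\mu)$, so Lemma 2.3(i) gives $\alpha_j\ge c\mu/Y_j^2$. Then (3.3) gives $|v_j|\le CY_j^3/\mu$, and (3.2) gives

$$y_{j-1}\le C\delta+CY_j^3/\mu .$$

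Assume $y_{j-1}\ge c\mu^{\rho_{j-1}}$, which is true for $j=1$. We have $\delta\le c_0\mu^{\rho_j}\le c_0\mu^{\rho_{j-1}}$. If $c_0$ is small, it follows that $Y_j\ge c'\mu^{\rho_j}$, with $c'>0$ independent of $c_0$. By (3.4), $y_j\ge Y_j-C\delta$. After decreasing $c_0$ again, $y_j\ge\frac12c'\mu^{\rho_j}$. The induction ends after $m$ steps. □

Since $\rho_m<1/2$, both parts apply to $\delta=K\sqrt\mu$ when $\mu$ is small. This gives the following result.

COROLLARY 3.3. *For all $K,L\ge1$ there is $\bar\mu\in(0,1)$ such that, uniformly for $0<\mu\le\bar\mu$ and $z\in\mathcal N(\mu)$,*

$$y_j\asymp\mu^{\rho_j}\quad(j=1,\dots,m),\qquad \|z-z^*\|\asymp\mu^{1/3}.\tag{3.5}$$

## 4. Lower Bounds

In this section the problem is $(\mathrm P_m)$ with $m\ge2$. The numbers $K,L\ge1$ are arbitrary but fixed, and $\bar\mu$ is given by Corollary 3.3. Constants depend only on $m,\lambda,K,L$ unless otherwise stated. In particular, they do not depend on the search curve.

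LEMMA 4.1. *Let $S$ be a curve of degree less than $D_m$, or an affine subspace of dimension less than $m$. Then*

$$\{\mu\in(0,\bar\mu]: S\cap\mathcal N(\mu)\ne\emptyset\}$$

*is covered by at most $C$ intervals of the form $[\alpha,C\alpha]$.*

*Proof.* Give the monomial $y_1^{i_1}\cdots y_m^{i_m}$ the weight $\sum_j i_j\rho_j$, which is an integer multiple of $3^{-m}$. We first find a nonzero polynomial $R(y)$ of bounded degree that vanishes on $S$ and whose monomials have distinct weights.

If $S$ is an affine subspace, its projection to the $y$-space lies in a hyperplane. So $R$ can be taken affine, and the weights $0,\rho_1,\dots,\rho_m$ are distinct.

If $S$ is a curve, write $D=D_m$. Lemma 2.5 gives a polynomial $R(y_{m-1},y_m)$ of degree less than $D$ in each variable. By (3.1),

$$\rho_{m-1}=(D-1)/3^m,\qquad \rho_m=D/3^m .$$

If $(D-1)i+Dj=(D-1)i'+Dj'$, then $D$ divides $i-i'$. Since $0\le i,i'<D$, this forces $(i,j)=(i',j')$. So the weights are again distinct.

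Now let $z\in S\cap\mathcal N(\mu)$. All $y_j$ are positive and the terms of $R(y)$ sum to zero. Hence the two terms of largest modulus are nonzero, and the ratio of their moduli is at most the number of terms. Let their coefficients be $a,a'$ and their weights $\kappa,\kappa'$. By (3.5),

$$|a/a'|\,\mu^{\kappa-\kappa'}\asymp1,\qquad |\kappa-\kappa'|\ge3^{-m}.$$

This confines $\mu$ to an interval $[\alpha,C\alpha]$ determined by the pair of terms. The number of pairs is bounded. □

THEOREM 4.2. *There is $c>0$ with the following property. If $S$ is as in Lemma 4.1, and $z,z'$ lie in a connected subset of $S\cap\mathcal T(\bar\mu)$, then*

$$\|z'-z^*\|\ge c\,\|z-z^*\|>0.\tag{4.1}$$

*Consequently, no sequence that follows the path of $(\mathrm P_m)$ with degree $d<D_m$ converges Q-superlinearly or R-superlinearly.*

*Proof.* By Lemma 4.1 and (3.5), the values of $\log\|\cdot-z^*\|$ on $S\cap\mathcal T(\bar\mu)$ are finite and are covered by intervals of total length at most $C$. On a connected subset these values form an interval, whose length is therefore at most $C$. This proves (4.1).

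A sequence that follows the path tends to $z^*$ by (3.5). If $d<D_m$, then (4.1) gives $\|z^{k+1}-z^*\|\ge c\|z^k-z^*\|>0$ for all large $k$. □

Thus a path-following method that obtains a Taylor arc of order $d$ from $d$ linear systems needs at least $D_m$ systems per iteration to converge superlinearly. If it combines its directions with arbitrary continuous coefficient functions, it still needs at least $m$ directions.

The obstruction also affects nondegenerate problems. For $\theta>0$, let $(\mathrm P_m^\theta)$ be $(\mathrm P_m)$ with objective $f-\theta\sum_jy_j$. Completing the squares shows that its unique solution is $y_j=\theta/2$, $w=0$. This solution satisfies the nondegeneracy and second-order assumptions of [12].

COROLLARY 4.3. *There are $\mu',c,C>0$ such that the following holds for $0<\theta\le1/(K+1)$. Suppose a chain of arcs of degree less than $D_m$ lies in the set $\mathcal T(\mu')$ of $(\mathrm P_m^\theta)$ and joins $z^0\ne0$ to a point within distance $\theta$ of the solution. Then the number of arcs is at least*

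$$c\log\left(\|z^0\|\,\theta^{-2/3}\right)-C.$$

*Proof.* Let $\mu'$ be the constant of Corollary 3.3 for $K+1$ and $L$. A point $z$ in the set $\mathcal N(\mu)$ of $(\mathrm P_m^\theta)$ lies in the set $\mathcal N(\mu,K\sqrt\mu+\theta,L)$ of $(\mathrm P_m)$.

If $\mu<\theta^2$, Lemma 3.2(i) with $\delta=(K+1)\theta$ gives $\|z\|\le C_1\theta^{2/3}$. Enlarge $C_1$ so that this ball also contains the end of the chain. Until the chain first reaches the ball of radius $2C_1\theta^{2/3}$, its points must therefore have $\mu\ge\theta^2$. So they lie in the neighborhood of $(\mathrm P_m)$ with constant $K+1$. By Theorem 4.2, each arc of this part reduces the norm by at most a fixed factor. □

Next we drop the requirement that the search arc stay in the neighborhood, and ask only that one point of the curve lie in $\mathcal N(\mu_k)$. As in [12], the parameter $\mu_k$ is supplied from outside.

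By a *rule of degree $d$* we mean a finite computation tree whose inputs are $\mu$ and a real vector $s$ of fixed length. Its nodes use real constants, arithmetic operations, square roots of nonnegative numbers and sign tests. Its output is the list of coefficients of a curve $S(s,\mu)$ of degree at most $d$. We put $S(s,\mu)=\emptyset$ if an operation is undefined. The *state* $s$ may contain iterates, multipliers and matrices. A rule can solve any fixed number of linear systems, with the same or different matrices.

THEOREM 4.4. *For every rule of degree $d$, where $1\le d<3^{\lfloor m/2\rfloor}$, there is $C>1$, depending also on the rule, such that for every $s$ the set*

$$E(s)=\{\mu\in(0,\bar\mu]: S(s,\mu)\cap\mathcal N(\mu)\ne\emptyset\}$$

*contains no interval $[\alpha,C\alpha]$.*

*Proof.* Suppose not. Then for each $t\in(0,1)$ there are $s$ and $0<\alpha\le t\beta$ with $[\alpha,\beta]\subset E(s)$. This condition is semialgebraic. By Proposition 2.4(i), after replacing $t$ by a power of $t$, we may take $s,\alpha,\beta$ to be convergent Laurent series in $t$.

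Let $\operatorname{ord}$ denote the leading exponent. Then $\operatorname{ord}\alpha\ge\operatorname{ord}\beta+1$. Put

$$\kappa=\operatorname{ord}\beta+\tfrac13,\qquad \mu=t^\kappa .$$

For small $t$ we have $\mu\in[\alpha,\beta]\subset E(s)$. The number $3\kappa$ is an integer prime to $3$.

The inputs of the rule are now Laurent series in $t^{1/3}$. Such a series has a constant sign for small $t>0$, and a square root at most doubles the denominator of its exponents. By induction along the tree, the rule follows one branch for all small $t$. Its outputs lie in the field $\mathbb F$ of convergent real Laurent series in $t^{1/(3\cdot2^h)}$, for some integer $h\ge0$.

Let $k=\lfloor m/2\rfloor$. Applying Lemma 2.5 over $\mathbb F$ gives a nontrivial relation

$$\sum_{0\le i,j\le d}a_{ij}(t)\,y_k^iy_m^j=0,\qquad a_{ij}\in\mathbb F,\tag{4.2}$$

which holds on $S(s,\mu)$ for every small $t$. At a point of $S(s,\mu)\cap\mathcal N(\mu)$, (3.5) shows that each nonzero term has modulus $\asymp t^{e_{ij}}$, where

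$$e_{ij}=\operatorname{ord}a_{ij}+\kappa(i\rho_k+j\rho_m).$$

Suppose two of these exponents coincide, and let $(i,j)\ne(0,0)$ be the difference of their indices. Then $2^h\cdot3\kappa(i\rho_k+j\rho_m)$ is an integer. Since $2^h\cdot3\kappa$ is prime to $3$, (3.1) implies

$$3^m\mid i\,3^{m-k}+j .$$

As $|j|\le d<3^{m-k}$, we get $j=0$. Then $3^k$ divides $i$ and $|i|\le d<3^k$, so $i=0$. This is a contradiction, so the exponents are distinct. But then one term of (4.2) dominates all the others as $t\to0$, which is impossible. □

COROLLARY 4.5. *Suppose a method chooses $z^{k+1}\in S(s^k,\mu_k)$ in any manner, using a rule as in Theorem 4.4 and a state $s^k$ that does not depend on $\mu_k,\mu_{k+1},\dots$. Then for every $\gamma>1$ and $\mu_0\le\bar\mu$ there is a sequence with*

$$\mu_{k-1}^\gamma/C\le\mu_k\le\mu_{k-1}^\gamma$$

*such that $z^{k+1}\notin\mathcal N(\mu_k)$ for every $k\ge1$ for which the iterate is defined.*

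*Proof.* At step $k$, choose $\mu_k$ in the indicated interval and outside $E(s^k)$. □

On $(\mathrm P_2)$, the three linear systems and the parabola of [12] form a rule of degree two, for each of the three Hessian formulas used there. Step 2 of that algorithm alters the parameter for at most one value of $\mu_k$, and this value can be avoided by enlarging $C$.

## 5. Superlinear Convergence

We return to the general problem (1.1) and show that the degree in Theorem 4.2 cannot be increased for wide neighborhoods. Let $z^*\in X$, $B=\{i:y_i^*=w_i^*=0\}$ and $\ell=|B|$. We make the following assumptions.

(A1) The Hessian of $f$ exists and is Lipschitz continuous near $(x^*,y^*)$.

(A2) (MPEC-LICQ) Those of the affine functions $(b-Ax)_j$, $y_i$ and $(Nx+My+q)_i$ that vanish at $z^*$ have linearly independent gradients.

(A3) (Quadratic growth) $f(x,y)\ge f(x^*,y^*)+c\|z-z^*\|^2$ for all $z\in X$ near $z^*$.

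No strict complementarity of multipliers is assumed. Constants now depend on the problem, and we write $\varepsilon=\sqrt\mu$.

By (A2), the active functions can be completed to affine coordinates on $X_0$ that vanish at $z^*$. These coordinates are of four kinds:

- the pairs $y_B,w_B$;
- the vector $\sigma$ of active slacks;
- the vanishing member of each pair outside $B$;
- a vector $e$ of further coordinates.

We fix the coordinates of the third kind at zero. Let $F(u)$ be the objective as a function of $u=(y_B,w_B,\sigma,e)$, and put

$$G(u)=\nabla F(0)+\nabla^2F(0)u,\qquad \mathcal C=\{u:0\le y_B\perp w_B\ge0,\ \sigma\ge0\}.$$

Small points of the cone $\mathcal C$ are feasible. Since $F(2u)-F(0)=2G(u)^{\mathrm T}u+O(\|u\|^3)$, assumption (A3) gives

$$G(u)^{\mathrm T}u\ge c\|u\|^2\qquad\text{for all small }u\in\mathcal C.\tag{5.1}$$

We now build a piecewise algebraic model of the smoothed KKT system. For $\eta=(\zeta,\sigma,e)$ with $\zeta\in\mathbb R^B$, define $u(\eta)=(y_B,w_B,\sigma,e)$ and $H(\eta)=(H_\zeta,G_\sigma,G_e)$ by the following table, where $G$ is evaluated at $u(\eta)$.

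| Case | $(y_i,w_i)$ | $H_{\zeta_i}$ |
|---|---|---|
| $\zeta_i>\varepsilon$ | $(\zeta_i,\,0)$ | $G_{y_i}-(\mu/\zeta_i^2)G_{w_i}$ |
| $-\varepsilon\le\zeta_i\le\varepsilon$ | $\frac12(\varepsilon+\zeta_i,\ \varepsilon-\zeta_i)$ | $G_{y_i}-G_{w_i}$ |
| $\zeta_i<-\varepsilon$ | $(0,\,-\zeta_i)$ | $(\mu/\zeta_i^2)G_{y_i}-G_{w_i}$ |

Both maps are continuous, and $\zeta=y_B-w_B$ in every case. For a fixed vector $g=(g_\zeta,g_\sigma,g_e)$ with $\|g\|\le1$, consider the system

$$H_\zeta=\mu g_\zeta,\qquad G_e=\mu g_e,\qquad 0\le\sigma\perp G_\sigma-\mu g_\sigma\ge0.\tag{5.2}$$

LEMMA 5.1. *Suppose that (A1)–(A3) hold. There is $R>0$ such that, for all $\|g\|\le1$ and all small $\mu>0$, system (5.2) has a solution with $\|\eta\|<R\sqrt\varepsilon$.*

*Proof.* For $\sigma\ge0$, let $\bar u=(\max\{\zeta,0\},\max\{-\zeta,0\},\sigma,e)\in\mathcal C$. Then $\|\bar u\|=\|\eta\|$ and $u(\eta)-\bar u=O(\varepsilon)$. In the outer cases of the table $\mu/|\zeta_i|\le\varepsilon$, and in the middle case $|\zeta_i|\le\varepsilon$. So for small $\eta$, (5.1) gives

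$$(H(\eta)-\mu g)^{\mathrm T}\eta\ge G(\bar u)^{\mathrm T}\bar u-C\varepsilon\ge c\|\eta\|^2-C\varepsilon .$$

Choose $R$ with $cR^2>C$. Apply Proposition 2.4(iii) to $H-\mu g$ on $\{\eta:\|\eta\|\le R\sqrt\varepsilon,\ \sigma\ge0\}$. The test point $\eta'=0$ shows that the solution has $\|\eta\|<R\sqrt\varepsilon$. The variational inequality then reduces to (5.2). □

LEMMA 5.2. *Suppose that (A1)–(A3) hold. There are a vector $g$, an integer $1\le\nu\le3^\ell$ and a function $U(t)$, analytic at $0$, with the following property. For small $t>0$ and $\mu=t^\nu$, we have $U(t)=u(\eta)$ for a solution $\eta$ as in Lemma 5.1.*

*Proof.* A *pattern* specifies one row of the table for each $i\in B$, and a set of indices $j$ with $\sigma_j=0$. Delete these $\sigma_j$ and the corresponding components of $H$. With the formulas of the specified rows, $H=\mu g$ becomes a square system, smooth wherever its denominators are nonzero. Every solution of (5.2) solves the system of its own pattern.

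For fixed $\mu$, Sard's theorem shows that for almost every $g$ all real solutions of these finitely many systems are nonsingular. The exceptional set of pairs $(\mu,g)$ is semialgebraic, hence measurable. By Fubini's theorem we can fix $g$, with $\|g\|\le1$, so that nonsingularity holds for almost every $\mu$.

By Proposition 2.4(i), select solutions $\eta(\mu)$ in Lemma 5.1 semialgebraically. Their pattern is constant for small $\mu$, and $u(\eta(\mu))\to0$. Let $\nu$ be the least positive integer for which $U(t)=u(\eta(t^\nu))$ extends analytically to $t=0$.

The point $U(t)$ solves a square system in $u$ that is polynomial in $(u,\mu)$. According to its case, each pair contributes

$$\begin{array}{lll}
& w_i=0, & y_i^2(G_{y_i}-\mu g_{\zeta_i})=\mu G_{w_i};\\
\text{or} & (y_i+w_i)^2=\mu,\quad & G_{y_i}-G_{w_i}=\mu g_{\zeta_i};\\
\text{or} & y_i=0, & w_i^2(G_{w_i}+\mu g_{\zeta_i})=\mu G_{y_i}.
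\end{array}\tag{5.3}$$

The other equations are $G_e=\mu g_e$ and, for each $j$, either $\sigma_j=0$ or $G_{\sigma_j}=\mu g_{\sigma_j}$. Since $G$ is affine, the product of the degrees in $u$ is at most $3^\ell$.

The left-hand equations in (5.3) and the equations $\sigma_j=0$ have independent gradients. Near $U(t)$ they define the affine subspace parametrized by the undeleted components of $\eta$. On this subspace the remaining equations are those of the pattern, multiplied by nonzero factors. Hence the Jacobian determinant of the polynomial system at $(U(t),t^\nu)$ is nonzero for almost every small $t>0$. Being analytic, it is nonzero on a punctured complex disc.

By the identity theorem, the points $U(\omega t)$ with $\omega^\nu=1$ are therefore nonsingular complex solutions for the same value $\mu=t^\nu$. If two of these functions of $t$ were identical, $U$ would be a power series in $t^k$ for some divisor $k>1$ of $\nu$. This would contradict the minimality of $\nu$. So the $\nu$ points are distinct for small $t>0$, and Proposition 2.4(ii) gives $\nu\le3^\ell$. □

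The next lemma turns the model solution into an approximate KKT point without changing $\nu$.

LEMMA 5.3. *Suppose that (A1)–(A3) hold. There are $K_0\ge1$ and a function $\hat z(t)$, analytic at $0$, such that $\hat z(0)=z^*$ and*

$$\hat z(t)\in X\cap\mathcal N(\mu,K_0\sqrt\mu,1),\qquad \mu=t^\nu,$$

*for small $t>0$. The corresponding multipliers can be chosen bounded.*

*Proof.* Keep the components $\sigma,e$ of $U(t)$. Replace each pair in the middle case by $(0,0)$, where $\phi_a=\phi_b=1$. For a pair in an outer case, put

$$\chi_i=\frac{\mu}{\zeta_i^2}\in(0,1),\qquad Y_i=\frac{|\zeta_i|(1-\chi_i)}{\sqrt{1-(2+\lambda)\chi_i/4}}.\tag{5.4}$$

Replace this pair by $(Y_i,0)$ if $\zeta_i>0$, and by $(0,Y_i)$ if $\zeta_i<0$. Denote the result by $\hat u(t)\in\mathcal C$, and the corresponding point by $\hat z(t)$.

The function $\chi_i(t)$ is meromorphic and is bounded for small $t>0$, so it is analytic at $0$. The radicand in (5.4) is at least $(2-\lambda)/4$, and the sign of $\zeta_i$ is constant. Thus $\hat z$ is analytic at $0$. Moreover,

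$$\big|Y_i-|\zeta_i|\big|\le C|\zeta_i|\chi_i\le C\varepsilon .$$

So $\hat u-U=O(\varepsilon)$ and $\|\hat u\|^2=O(\varepsilon)$. It follows that $\hat z(0)=z^*$, that $\hat z(t)\in X$ for small $t>0$, and, by (A1), that

$$\nabla F(\hat u)=G(U)+O(\varepsilon).\tag{5.5}$$

Feasibility and Lemma 2.3(iv) give $\|\Phi\|_\infty\le2\varepsilon$.

It remains to choose the multipliers. Below, $G$ is evaluated at $U$. The identity

$$(1-\chi)^2+(2-\lambda)\chi\left(1-\tfrac{2+\lambda}{4}\chi\right)=\left(1-\tfrac\lambda2\chi\right)^2$$

shows that $Y_i/r=(1-\chi_i)/(1-\lambda\chi_i/2)$ at $(Y_i,0,\mu)$. At that point, therefore,

$$\phi_b=\frac{1-\lambda/2}{1-\lambda\chi_i/2}\ge\frac{2-\lambda}4,\qquad \phi_a=\chi_i\phi_b .$$

In the first and middle cases, take $v_i=-G_{w_i}/\phi_b$. By (5.2),

$$G_{w_i}+v_i\phi_b=0,\qquad G_{y_i}+v_i\phi_a=\mu g_{\zeta_i}.$$

The third case is symmetric. For the active inequalities take $\xi_j=G_{\sigma_j}-\mu g_{\sigma_j}$, and for the others take $\xi_j=0$. Then $\min\{\xi,b-Ax\}=0$.

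Finally, let $i\notin B$, say $y_i^*=0<w_i^*$. Lemma 2.3(iii) gives $\phi_a\ge c$ and $\phi_b=O(\mu)$. So a bounded $v_i$ cancels the derivative of the objective in the coordinate $y_i$, and its other contribution, $v_i\phi_b\nabla w_i$, is $O(\mu)$.

By (5.5), the gradient of the Lagrangian is now $O(\varepsilon)$ in our affine coordinates. The same then holds in the coordinates $(x,y)$, which proves (2.2). □

THEOREM 5.4. *Suppose that (A1)–(A3) hold. There are $K\ge1$ and an integer $1\le\nu\le3^\ell$ such that, for every $L\ge1$, some vector polynomial $z(t)$ satisfies $z(0)=z^*$ and*

$$z(t)\in\mathcal N(t^\nu)\qquad\text{for all small }t>0.$$

*Its degree is at most $D_\ell$ if $L>1$, and at most $2D_\ell$ if $L=1$. In particular, there is a sequence converging to $z^*$ that follows the path with this degree and satisfies $\|z^{k+1}-z^*\|\le C\|z^k-z^*\|^2$.*

*Proof.* We use Taylor polynomials of $\hat z$ at $0$, which lie in the affine space $X_0$, and keep the multipliers of Lemma 5.3.

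Let $L>1$, and take the Taylor polynomial $z(t)$ of degree $\lfloor\nu/2\rfloor\le D_\ell$. Then

$$\|z(t)-\hat z(t)\|=O(t^{\lfloor\nu/2\rfloor+1})=o(\varepsilon).$$

By Lemma 2.3(ii), $\log\phi_a$ and $\log\phi_b$ are Lipschitz with constant $C/\varepsilon$. Thus the diagonal entries of $\Gamma_y,\Gamma_w$ at $z(t)$ and at $\hat z(t)$ differ by factors $1+o(1)$. For small $t$, the matrices at $\hat z(t)$ are therefore admissible as $\tilde\Gamma_y,\tilde\Gamma_w$ at $z(t)$. With this choice, all residuals in (2.2) and (2.3) change by $o(\varepsilon)$.

Let $L=1$, and take the Taylor polynomial of degree $\nu-1\le2D_\ell$. Its error is $O(\mu)$. By Lemma 2.3(i) and (ii), $\Gamma_y$ and $\Gamma_w$ change by $O(\varepsilon)$. Since the multipliers are bounded, all residuals remain $O(\varepsilon)$.

In both cases, put $t_{k+1}=t_k^2$ and $z^k=z(t_k)$, with $t_0>0$ small. Either $z(t)\equiv z^*$, or $\|z(t)-z^*\|\asymp t^j$ for some $j\ge1$. The last assertion follows. □

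By Proposition 3.1, $(\mathrm P_\ell)$ satisfies (A1)–(A3). Theorems 4.2 and 5.4 therefore give the main result.

THEOREM 5.5. *Fix $\lambda\in(-2,2)$, $\ell\ge2$ and $L\ge1$. Let $d(\ell,L)$ be the least $d$ with the following property: whenever $z^*$ has $\ell$ biactive pairs and satisfies (A1)–(A3), there is, for some $K$, a sequence that follows the path with degree $d$ and converges superlinearly to $z^*$. Then*

$$d(\ell,L)=\frac{3^\ell-1}{2}\quad\text{for }L>1,\qquad\qquad \frac{3^\ell-1}{2}\le d(\ell,1)\le3^\ell-1.$$

The bounds on $\nu$ and on the number of directions are also sharp. On $(\mathrm P_m)$, the analytic function $\hat y_m(t)$ has order $\nu D_m/3^m$ by (3.5). Since $D_m$ is prime to $3$, this forces $\nu=3^m$. Also, $\hat z(t)$ is feasible and has $\hat y>0$, so it lies in the subspace $\{z\in X_0:w=0\}$. This subspace has dimension exactly $m$.

## 6. Concluding Remarks

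We have found the worst-case degree of search curve needed for superlinear path following in wide neighborhoods, under (A1)–(A3). It grows from $d$ to $3d+1$ with each additional biactive pair. Hence, within such neighborhoods, no curve search of fixed degree can replace the nondegeneracy assumption of [12]. This contrasts with monotone linear complementarity problems, where second-order methods are enough.

The lower bounds concern methods that aim at KKT points of $(\mathrm{NLP}_\mu)$ to accuracy $O(\sqrt\mu)$. They do not exclude fast convergence by active-set identification, by relaxation, or by iterates that give up this accuracy. They are also asymptotic: the proof of Corollary 3.3 requires $\mu\le(c_0/K)^{2\cdot3^m}$.

Theorem 5.4 proves that suitable arcs exist, but gives no efficient way to compute them. We leave open whether $d(\ell,1)=D_\ell$, and what degree suffices without MPEC-LICQ.
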